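# The Price of Few Binary Prototypes: A Two-Thirds Law for Neighbor Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary neighbor compression replaces a nearest neighbor database by a learned hyperplane hash and a few binary prototypes. We ask how long the code must be when the number of prototypes does not grow with the database. For $N$ points in any dimension and any $p\le 1/\mu$, we show that $p$ prototypes per class and $\mu^{-O(1)}N^{O((p\mu)^{-2/3})}$ bits reproduce the 1-NN label of every query with margin $\mu$. In particular, $1/\mu$ prototypes per class need only a polynomially long code. For one prototype per class we prove a matching lower bound, valid however the hash is trained: for large $N$, the optimal length is $N^{\tilde\Theta(\mu^{-2/3})}$, where the tilde hides only powers of $\log(1/\mu)$. We also show that polynomial length is impossible with $\mu^{-1/3+\epsilon}$ prototypes. As a by-product, we lower the dimension of order-preserving single-vector embeddings for maximum inner product from $N^{\tilde O(1/\mu)}$ to $N^{\tilde O(\mu^{-2/3})}$.

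## 1 Introduction

A nearest neighbor classifier stores its training set and compares each query against it. Neighbor compression reduces this cost by keeping a small set of prototypes, either selected [15, 18] or optimized [19]. Hashing reduces it by replacing each vector with a binary code [9].

Zhong et al. [25] combined the two ideas in Binary Neighbor Compression (BNC), which learns a hyperplane hash together with binary prototypes. Their guarantees keep many prototypes. Their consistency theorem uses a constant fraction of the sample size. Their margin bound gives codes of length logarithmic in the sample size, but keeps one prototype for every cluster. At the other extreme, hyperdimensional classifiers usually keep one prototype per class [24]. This leaves open the question behind the method: in high dimension, can a learned hash take over the work of the database, and how many bits does that cost?

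Several lines of work come close. Threshold networks can interpolate separated data using a unit for each cluster [13], and nearest neighbor rules have been related to threshold circuits [12]. Most relevant is recent work on replacing a set of $N$ vectors by a single vector. Dimension $N^{O(1/\mu^2)}$ suffices to approximate the maximum inner product within $\mu$ [11], and this is nearly optimal [17]. If only the order matters, dimension $N^{\tilde O(1/\mu)}$ suffices [16]. Exponential separations between single-vector and multi-vector ranking are also known [1]. These results do not determine what a database-dependent hyperplane hash can do with binary prototypes.

In this paper, we determine this cost for one prototype per class, and the exponent is $2/3$. For the upper bound, we locate the nearest neighbor distance within $\delta$ at cost $N^{O(1/\delta^2)}$, and then run a soft maximum over the remaining range at cost $N^{O(\delta/\mu)}$. A random sketch cannot perform the first step for all queries, because the soft maximum amplifies its rare failures. We use a gate that vanishes exactly where it should. For the lower bound, we build a multiscale database that forces the score to grow by a power of $N$ at each of about $\mu^{-2/3}$ stages. For more prototypes per class our bounds do not match. They do show that a number of prototypes polynomial in $1/\mu$ is necessary and sufficient for codes of polynomial length.

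Section 2 states the problem. Section 3 gives the construction and Section 4 the lower bounds. Section 5 compares the bounds and treats retrieval. All proofs are in Appendix A.

## 2 Representing a Database by Binary Prototypes

A database consists of points $c_1,\dots,c_N\in\mathcal S^{d-1}$, $N\ge2$, with labels $y_1,\dots,y_N$. A query $x\in\mathcal S^{d-1}$ has *margin $\mu$ with label $y$* if

$$\min_{i:\,y_i\ne y}\|x-c_i\|\ \ge\ \min_{i:\,y_i=y}\|x-c_i\|+\mu. \tag{1}$$

This is the separation used in Proposition 1 of [25].

An $r$-bit hash is a map $g(x)=\operatorname{sign}(Wx+v)\in\{-1,1\}^r$. The offset $v$ amounts to appending a constant feature. A prototype is a labeled vector $b\in\{-1,1\}^r$. Its Hamming distance to $g(x)$ is $(r-b^Tg(x))/2$, so the nearest prototype has the largest score $b^Tg(x)$.

A hash and a set of prototypes *represent the database at margin $\mu$* if, for every query satisfying (1), all nearest prototypes have label $y$. Both may depend on the database in any way. Let $r^*(N,\mu,p)$ be the least $r$ such that every database of at most $N$ points, in any dimension and with any number of classes, has such a representation with at most $r$ bits and $p$ prototypes per class. The letters $c,C$ denote positive absolute constants whose values may change.

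**Remark:** The difficulty comes from the prototypes being binary. On the sphere, each test $\|x-c_i\|\le j\mu$ is a hash bit. Giving it weight $(2N)^{-j}$ in the score of class $y_i$ classifies all queries of margin $\mu$ correctly. Thus $O(N/\mu)$ bits suffice for one *real* weight vector per class.

## 3 Construction

**Theorem 1.** *For $0<\mu\le1$ and every integer $1\le p\le1/\mu$,*

$$r^*(N,\mu,p)\ \le\ \mu^{-C}N^{C(p\mu)^{-2/3}}. \tag{2}$$

We first design real-valued scores and then convert them to bits. Let $E$ be the span of the database, so $\dim E\le N$. Projecting a query onto $E$ preserves each $c_i^Tx$, so we work in the unit ball of $E$. Following Barron [2], we measure a function $s(x)=\int e^{\mathrm i\,\omega^Tx}d\nu(\omega)$ by

$$\|s\|_{\mathcal F}=\int(1+\|\omega\|)\,d|\nu|(\omega).$$

This norm satisfies $\|ss'\|_{\mathcal F}\le\|s\|_{\mathcal F}\|s'\|_{\mathcal F}$.

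### 3.1 Gates

A gate certifies that no database point is too close to the query.

**Lemma 1.** *Let $\tau\in\mathbb R$ and $0<\epsilon\le1$, and fix a ball of radius $R$ in $E$. There is a function $\Lambda\ge0$ on $E$ such that*

1. *$\Lambda(x)\ge1$ if $x$ is in the ball and $\max_ic_i^Tx\le\tau$;*
2. *$\Lambda(x)=0$ if $\max_ic_i^Tx>\tau+\epsilon$;*
3. *$\|\Lambda\|_{\mathcal F}\le CN\epsilon^{-1}(4N)^{8R^2/\epsilon^2}$.*

The gate is a convolution of two truncated Gaussians. This is a Gaussian version of the classical construction of cutoff functions in the Fourier algebra [21].

### 3.2 Phase 1: Real-valued scores

Set

$$\delta=(p\mu)^{1/3},\qquad \eta=\delta/p,\qquad \kappa=\delta^{-2}=\eta/\mu,\qquad \beta=(2/\mu)\ln(4N^2).$$

Let $D_i(x)=(2-2c_i^Tx+\mu^2/4)^{1/2}$ be a smoothed distance, and let $D=\min_iD_i\in(0,3)$. For each threshold $\theta\in\eta\mathbb Z\cap[0,3]$ and class $y$, define

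$$\phi_\theta(u)=\frac1{1+e^{\beta(u-\theta+\eta)}},\qquad G_{y,\theta}=\sum_{i:\,y_i=y}\phi_\theta(D_i)-N\sum_{i:\,y_i\neq y}\phi_\theta(D_i).$$

If $\theta\le\delta/2$, put $\Lambda_\theta=1$. Otherwise, let $\Lambda_\theta$ be the sum of the $N$ gates for the balls of radius $3\theta$ around the database points, with $\tau=1+\mu^2/8-\theta^2/2$ and $\epsilon=\theta\delta/4$. We assign the thresholds to $p$ scores in rotation:

$$s_{y,j}=\sum_{\theta:\ \theta/\eta\,\equiv\, j\ (\mathrm{mod}\ p)}\Lambda_\theta\,G_{y,\theta},\qquad j=0,\dots,p-1. \tag{3}$$

Each prototype is thus responsible for certain ranges of the nearest neighbor distance, rather than for a cluster.

**Lemma 2.** *On the unit ball, each $s_{y,j}$ agrees with a function of norm at most $\mu^{-C}N^{C\kappa}$. If $x$ has margin $\mu$ with label $y^*$, then $s_{y,j}(x)\le0$ for all $y\ne y^*$ and all $j$, while $\max_js_{y^*,j}(x)\ge\frac14(4N^2)^{-4\kappa}$.*

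### 3.3 Phase 2: Conversion to bits

The second phase is Barron's sampling argument [2], arranged so that all weights are $\pm1$.

**Lemma 3.** *Let $s_1,\dots,s_m$ be real functions on $E$ with $\|s_j\|_{\mathcal F}\le\Gamma$, and let $0<\xi\le\Gamma$. There are a hash with $r\le CmN(\Gamma/\xi)^2$ bits, prototypes $b_1,\dots,b_m$ and a scale $\varrho>0$ such that $|\varrho\, b_j^Tg(x)-s_j(x)|\le\xi$ for all $j$ and all $\|x\|\le1$.*

## 4 Optimality Analysis

The next theorem shows that the exponent in Theorem 1 is optimal for $p=1$, up to logarithms of $1/\mu$.

**Theorem 2.** *If $\mu\le c$ and $\ln N\ge C\ln^2(1/\mu)$, then*

$$r^*(N,\mu,1)\ \ge\ N^{\,c\,\mu^{-2/3}/\ln^3(1/\mu)}. \tag{4}$$

*The bound is witnessed by a two-class database in dimension at most $\mu^{-C}\ln N$.*

A moderate number of additional prototypes does not restore polynomial length.

**Theorem 3.** *Under the same conditions, for every $p\ge1$,*

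$$\ln r^*(N,\mu,p)\ \ge\ \frac{c\,\mu^{-1/3}}{p\ln(1/\mu)}-C\ln(1/\mu). \tag{5}$$

**Remark:** Taking $\ln N=\Theta(\ln^2(1/\mu))$ in Theorem 3 shows that no bound $\mathrm{poly}(N/\mu)$ holds for $p\le\mu^{-1/3+\epsilon}$. Theorem 1 gives such a bound for $p=\lfloor1/\mu\rfloor$. The proof of Theorem 2 also applies to weight vectors with integer entries of size at most $B$, with $rB$ in place of $r$.

**Proof Sketch.** We define a partial Boolean function whose low-degree sign representations must take very large values. We realize it as a 1-NN rule, and split each variable between two halves of the query so that hyperplanes behave like low-degree polynomials.

The stagewise growth argument goes back to Beigel [3] and was developed further in [6, 7]. The splitting is the block composition method of [22, 23]. Our contribution is to obtain the growth while losing little margin. We arrange the stages as in a binary indexed tree [14]. A block that makes a long jump between levels needs large coordinates, so we give it few variables. The score can then drop at that block, but long jumps are rare, and the total drop is smaller than the total growth.

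To define the function, fix a large absolute integer $A$, and then a large absolute integer $w_0$. The parameters are integers $k\ge1$ and $w\ge w_0$. Put $t=2^k$, and let $\ell(a)$ be the largest power of two dividing $a$. The Boolean variables form blocks

$$L_0,\ S_1,\ L_1,\ \dots,\ S_{t-1},\ L_{t-1}.$$

The *switch* $S_a$ has $K_aw$ variables, where $K_a=Akt^2/\ell(a)$. It is *on* if it contains at least $w$ ones, and *off* if it is all zero.

The *label block* $L_a$ has $2w$ rows, indexed by $(j,e)\in[w]\times\{0,1\}$, each with $K=At^2$ variables. It hides a label by secret sharing [20]. Fix a binary linear code of length $w+1$ whose distance and dual distance both exceed $w/10+1$. A random code of rate about $1/2$ has this property for large $w$, since the binary entropy of $1/10$ is below $1/2$. For a codeword $u$, put $\chi(u)=(-1)^{u_{w+1}}$. The block *displays* $u$ if every row $(j,1-u_j)$ is zero and at most $w/20$ of the rows $(j,u_j)$ are zero.

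An input $z$ is *valid* if, for some $a$, the switches $S_1,\dots,S_a$ are on, the later switches are off, and $L_a$ displays a codeword $u$. The other label blocks are arbitrary. We then set $F(z)=\chi(u)$. The total number of variables is $n\le Cwkt^3$.

Next, let $q$ be the least power of two with $\sqrt{q-1}\ge4en/(wt)$, so $q\le t^C$. Let $H$ be the $q\times q$ Sylvester–Hadamard matrix with its all-ones row deleted. A pair $\alpha\in[q-1]^n$, $\alpha'\in[q]^n$ *encodes* the input $z$ given by $(-1)^{z_i}=H(\alpha_i,\alpha_i')$.

For a function $s(\alpha,\alpha')$, let $\gamma_2(s)$ be the least value of $\max\|U_\alpha\|\cdot\max\|V_{\alpha'}\|$ over factorizations $s=U_\alpha^TV_{\alpha'}$. This is a norm, it bounds $\max|s|$, and tensoring factorizations gives $\gamma_2(ss')\le\gamma_2(s)\gamma_2(s')$.

The three steps of the argument are the following lemmata.

**Lemma 4** (Geometry)**.** *There are a two-class database of at most $e^{Ck^2w}$ points, in dimension at most $2nq+2$, and unit queries of the form $x'(\alpha)+x''(\alpha')$, with the following property. Whenever $(\alpha,\alpha')$ encodes a valid $z$, its query has margin $c(kt)^{-3/2}$ with label $F(z)$.*

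**Lemma 5** (Growth)**.** *If a polynomial $P$ of degree at most $wt$ satisfies $F(z)P(z)\ge1/2$ for all valid $z$, then $\max_{z\in\{0,1\}^n}|P(z)|\ge2e^{wt}$.*

**Lemma 6** (From hyperplanes to polynomials)**.** *(i) If $F(z)s(\alpha,\alpha')\ge1$ whenever $(\alpha,\alpha')$ encodes a valid $z$, then $\gamma_2(s)\ge e^{wt}$. (ii) Every hash bit, evaluated on the queries of Lemma 4, has $\gamma_2$ norm at most $Cn\ln q$.*

## 5 Comparison and Application to Retrieval

Table 1 collects the bounds. The lower bounds use the conditions of Theorem 2.

Table 1: Code length needed to represent $N$ points at margin $\mu$.

| Prototypes per class | Upper bound | Lower bound |
|---|---|---|
| $1$ | $N^{O(\mu^{-2/3})}$ | $N^{\tilde\Omega(\mu^{-2/3})}$ |
| $p\le\mu^{-1/3+\epsilon}$ | $N^{O((p\mu)^{-2/3})}$ | $\exp\tilde\Omega(\mu^{-1/3}/p)$ |
| $\lfloor1/\mu\rfloor$ | $\mathrm{poly}(N/\mu)$ | – |

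Localizing a soft maximum also produces the exponent $2/3$ in convex optimization [8]. In retrieval, the same idea improves the dimension $N^{O(\mu^{-1}\ln(1/\mu))}$ obtained by Jayaram [16]. Here each pair may fail with small probability, so a random hash can replace the gates, as in the bucketing step of [11].

**Proposition 1.** *Let $0<\mu,\zeta\le1/2$ and $\beta'=\ln(4N)/\mu$. There are data-independent random maps $\Phi$ and $\Psi$ into dimension $(N/\zeta)^{C\mu^{-2/3}\ln(1/\mu)}$ with the following property. For every unit vector $x$ and every nonempty set $\mathcal C$ of at most $N$ unit vectors, with probability at least $1-\zeta$,*

$$\Big|\frac1{\beta'}\ln\big(\Phi(x)^T\Psi(\mathcal C)\big)-\max_{c\in\mathcal C}c^Tx\Big|\le\mu .$$

Hence, with probability at least $1-2\zeta$, the embedding correctly ranks two sets whose maximum inner products with $x$ differ by more than $2\mu$.

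## 6 Conclusion and Future Work

We have shown that compressing a nearest neighbor database to one binary prototype per class costs $N^{\tilde\Theta(\mu^{-2/3})}$ bits in the worst case. A number of prototypes polynomial in $1/\mu$, and independent of $N$ and $d$, is necessary and sufficient for polynomial code length.

Three questions remain. First, we do not know whether the exponent $(p\mu)^{-2/3}$ is optimal for $p\ge2$. Second, our lower bounds require agreement on every query with margin $\mu$, and do not cover a constant error rate. Third, Theorem 1 is an existence result, and we give no efficient training algorithm that attains it.

# Appendix

## A Proofs

We use two published facts about a real univariate polynomial $R$ of degree at most $\Delta$.

**Lemma 7** (Bernstein's growth bound)**.** *For complex $\lambda$ with $|\lambda|\le1$, we have $|R(\lambda)|\le e^{5\Delta\sqrt{|\lambda|}}\max_{[0,1]}|R|$.*

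The classical form has the factor $|u+\sqrt{u^2-1}|^\Delta$ with $u=1-2\lambda$. The form above follows from $|u|+|u^2-1|^{1/2}\le1+5\sqrt{|\lambda|}$.

**Lemma 8** (Coppersmith and Rivlin [10])**.** *There are absolute constants $c_1,c_2\ge1$ such that, if $M\ge\Delta$ is an integer and $|R|\le1$ on $\{0,1,\dots,M\}$, then $|R|\le c_1e^{c_2\Delta^2/M}$ on $[0,M]$.*

### A.1 Proof of Theorem 1

There are at most $pN\le N/\mu$ scores in (3). Apply Lemma 3 to them with $\Gamma=\mu^{-C}N^{C\kappa}$ and $\xi=\frac1{12}(4N^2)^{-4\kappa}$. By Lemma 2, at a query of margin $\mu$, some correct prototype has scaled score at least $2\xi$, and every incorrect one has scaled score at most $\xi$. Since $\kappa=(p\mu)^{-2/3}\ge1$, the code length satisfies (2). □

### A.2 Proof of Theorem 2

Take the largest $k$ for which the margin in Lemma 4 is at least $\mu$. Then $k=\Theta(\ln(1/\mu))$ and $t\ge c\mu^{-2/3}/\ln(1/\mu)$. Take $w=\lfloor\ln N/(Ck^2)\rfloor$, with $C$ from Lemma 4. The hypothesis on $N$ gives $w\ge w_0$. The database has at most $N$ points and dimension at most $\mu^{-C}\ln N$.

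Suppose that $g,b_+,b_-$ represent it. The integer-valued function $s=(b_+-b_-)^Tg$ satisfies the hypothesis of Lemma 6(i). By Lemma 6(ii),

$$e^{wt}\le\gamma_2(s)\le Crn\ln q.$$

We have $Cn\ln q\le wt^{C'}\le e^{wt/2}$ for small $\mu$. Thus $\ln r\ge wt/2$, which gives (4). □

### A.3 Proof of Theorem 3

We may assume $p\le1/\mu$, since otherwise (5) is trivial. Use the same $k$, now with $w=w_0$. We combine the prototypes by rational approximation, as in [4].

For a positive prototype $b_j$ and a negative prototype $b'_l$, let $u_{jl}=(b_j-b_l')^Tg-1$. This is an odd integer of absolute value at most $2r+1$. On valid inputs, $F=1$ exactly when some $j$ has $u_{jl}>0$ for all $l$.

Let $h=\lceil\log_2(2r+1)\rceil$ and $a=\lceil\log_9(4p)\rceil$, and define

$$Q(u)=\prod_{i=0}^h(u+2^i)^{2a},\qquad \pi(u)=\frac{Q(u)}{Q(u)+Q(-u)}.$$

For $1\le u\le2^h$, every ratio $|u-2^i|/(u+2^i)$ is at most $1$, and one of them is at most $1/3$. Hence $\pi(u_{jl})\in[0,1]$ is within $9^{-a}\le1/(4p)$ of $\mathbb 1[u_{jl}>0]$. The sum $\sum_j\prod_l\pi(u_{jl})$ is therefore at least $3/4$ if $F=1$, and at most $1/4$ if $F=-1$. The denominators are positive integers, so

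$$s=\Big(4\sum_j\prod_l\pi(u_{jl})-2\Big)\prod_{j,l}\big(Q(u_{jl})+Q(-u_{jl})\big)$$

satisfies $Fs\ge1$ on valid inputs.

After the denominators are cleared, $s$ is a polynomial in the $u_{jl}$. By Lemma 6(ii), $\gamma_2(Q(\pm u_{jl}))\le(Crn\ln q)^{2a(h+1)}$. Lemma 6(i) and submultiplicativity give

$$w_0t\le\ln\gamma_2(s)\le Cp^2\ln(2p)\,\ln^2(Crn\ln q).$$

Both $\ln(2p)$ and $\ln(Cn\ln q)$ are $O(\ln(1/\mu))$. Solving for $\ln r$ gives (5). □

### A.4 Proof of Lemma 1

Let $x_0$ be the center of the ball and let $\sigma=\epsilon/(4\sqrt{2\ln(4N)})$. Let $\psi>0$ be such that $\psi^2$ is the density of $\mathcal N(0,\sigma^2I)$ on $E$. Define

$$J(v)=\min\Big\{1,\big[2-\tfrac4\epsilon\max_i|c_i^Tv|\big]_+\Big\}.$$

The function $J$ is even and $4/\epsilon$-Lipschitz. A union bound gives $\int\psi^2J\ge1/2$. Put

$$f(u)=\psi(u-x_0)\,\mathbb 1\big[\max_ic_i^Tu\le\tau+\epsilon/2\big],\qquad \Lambda=2e^{R^2/4\sigma^2}\,f*(\psi J).$$

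Property 2 holds because $J$ vanishes unless all $|c_i^Tv|\le\epsilon/2$.

If $\max_ic_i^Tx\le\tau$, the indicator in $f(x-v)$ equals $1$ wherever $J(v)\ne0$. Therefore

$$f*(\psi J)(x)=e^{-\|x-x_0\|^2/4\sigma^2}\int\psi(v)^2J(v)\,e^{(x-x_0)^Tv/2\sigma^2}dv .$$

By evenness, the exponential in the integrand can be replaced by a hyperbolic cosine, which is at least $1$. This proves property 1.

Finally, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|f*(\psi J)\|_{\mathcal F}\le\|f\|_2\big(\|\psi J\|_2+\|\nabla(\psi J)\|_2\big)\le1+\frac{\sqrt N}{2\sigma}+\frac4\epsilon\le\frac{CN}\epsilon .$$

Since $e^{R^2/4\sigma^2}=(4N)^{8R^2/\epsilon^2}$, property 3 follows. □

### A.5 Proof of Lemma 2

*Gates.* We claim that

$$\Lambda_\theta\ge1\ \text{ if }\theta\le D\le\theta+\eta,\qquad\Lambda_\theta=0\ \text{ if }D\le\theta-\delta/2. \tag{6}$$

For $\theta\le\delta/2$ this holds because $D>0$. Let $\theta>\delta/2$, and note that $\max_ic_i^Tx=1+\mu^2/8-D^2/2$. In the first case of (6), this maximum is at most $\tau$, and $x$ is within $D\le3\theta$ of a database point. In the second case, the maximum exceeds $\tau$ by at least $(\theta\delta-\delta^2/4)/2>\epsilon$. Lemma 1 now gives (6).

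*Norms.* We have $R/\epsilon=12/\delta$ and $\epsilon\ge\mu/8$, so $\|\Lambda_\theta\|_{\mathcal F}\le\mu^{-1}N^{C\kappa}$. Multiply the function $u\mapsto\phi_\theta\big((2-2u+\mu^2/4)^{1/2}\big)$ by a smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $[-2,1+\mu^2/16]$. The cutoff can be chosen so that the product and its first two derivatives are bounded by $(N/\mu)^C$. By Cauchy–Schwarz and Plancherel, its $\mathcal F$ norm has a bound of the same form. Substituting $u=c_i^Tx$ preserves that norm. There are at most $4/\mu$ thresholds, so the norm bound follows.

*Incorrect classes.* The nearest point has label $y^*$, and $\phi_\theta$ is decreasing. For $y\ne y^*$ we thus have $G_{y,\theta}\le N\phi_\theta(D)-N\phi_\theta(D)=0$.

*The correct class.* Smoothing increases each distance by at most $\mu/2$, so $D_i\ge D+\mu/2$ whenever $y_i\ne y^*$. If $D\ge\theta-\eta$, then $\phi_\theta(D+\mu/2)\le\phi_\theta(D)/(2N^2)$, and hence

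$$G_{y^*,\theta}\ge\tfrac12\phi_\theta(D)\ge\tfrac14e^{-\beta(D-\theta+\eta)}. \tag{7}$$

Choose the threshold $\theta^*$ with $\theta^*\le D<\theta^*+\eta$, and consider the score (3) of class $y^*$ that contains it. By (6) and (7), the term for $\theta^*$ is at least $\frac14e^{-2\beta\eta}=\frac14(4N^2)^{-4\kappa}$. The terms with $\theta<\theta^*$ are nonnegative by (7).

The remaining terms have $\theta\ge\theta^*+\delta$. If $p\ge2$, then $D<\theta-\delta/2$ and their gates vanish. If $p=1$, a nonzero gate forces $D>\theta-\delta/2>\theta-\eta$, so the term is nonnegative by (7). □

### A.6 Proof of Lemma 3

Each $s_j$ is an integral of functions $\cos(\omega^Tx+\varphi_\omega)$ against $|\nu|$. For smooth $f$ and $|u|\le a$,

$$f(u)=\frac{f(a)+f(-a)}2+\frac12\int_{-a}^af'(v)\operatorname{sign}(u-v)\,dv.$$

With $a=\|\omega\|$, this writes each cosine, on the unit ball, as a signed mixture of hash bits of total mass at most $1+\|\omega\|$. Hence $s_j(x)/\Gamma=\mathbb E[\varepsilon\operatorname{sign}(\omega^Tx-v)]$ for a random triple $(\varepsilon,\omega,v)$ with $\varepsilon\in\{-1,0,1\}$.

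The functions $(\omega,v)\mapsto\operatorname{sign}(\omega^Tx-v)$, indexed by $x$, have VC dimension at most $N+1$. By the VC uniform convergence bound, some sample of $M=\lceil CN(\Gamma/\xi)^2\rceil$ triples approximates this expectation within $\xi/\Gamma$ on the whole ball.

Take such a sample for each $j$, and put every sampled bit into the hash twice. On a pair sampled for $j$ with $\varepsilon\ne0$, give $b_j$ the entries $(\varepsilon,\varepsilon)$. On all other pairs, give it $(1,-1)$, which contributes zero. The claim holds with $\varrho=\Gamma/(2M)$. □

### A.7 Proof of Lemma 4

*Queries.* Give variable $i$ the amplitude $h_i=4\ell(a)$ if it lies in $S_a$, and $h_i=1$ if it lies in a label block. Using orthonormal vectors $e_0$, $e_{i,\cdot}$ and $e'_{i,\cdot}$, define

$$\tilde x=6t\,e_0+w^{-1/2}\sum_ih_i\,(e_{i,\alpha_i}+e'_{i,\alpha_i'}).$$

Its norm does not depend on $(\alpha,\alpha')$. Since $\sum_{a=1}^{t-1}\ell(a)=kt/2$,

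$$\|\tilde x\|^2=36t^2+32\sum_aK_a\ell(a)^2+4Kt\le Ck^2t^3.$$

*Database.* For $0\le b<t$, let $\mathcal P(b)$ consist of the nonzero numbers obtained by starting at $b$ and repeatedly clearing the lowest binary one. Then $|\mathcal P(b)|\le k$ and $\sum_{a\in\mathcal P(b)}\ell(a)=b$. A database point is specified by

- a stage $b$ and a codeword $u'$;
- $w$ variables from each switch $S_a$ with $a\in\mathcal P(b)$;
- one variable from each row $(j,u'_j)$ of $L_b$;
- for each chosen variable $i$, a pair $(\rho_i,\rho_i')$ with $H(\rho_i,\rho_i')=-1$.

Its label is $\chi(u')$, and its vector is

$$\tilde c=-\frac{6b+1}{6t}\,e_0+w^{-1/2}\sum_{i\text{ chosen}}(e_{i,\rho_i}+e'_{i,\rho'_i}).$$

We have $\|\tilde c\|^2\le2k+3$. Since $\binom{K_aw}{w}\le(eK_a)^w$ and $K,K_a,q\le t^C$, there are at most $e^{Ck^2w}$ points.

*Margin.* We compute

$$\tilde c^T\tilde x=-2b+\sum_{i\text{ chosen}}\frac{h_i}w\big(\mathbb 1[\rho_i=\alpha_i]+\mathbb 1[\rho_i'=\alpha_i']-1\big).$$

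Every row of $H$ contains $-1$, so the largest value of the bracket over allowed pairs is exactly $z_i$. Let $z$ be valid at stage $a$ with codeword $u$. For given $b$ and $u'$, the largest inner product is then

$$2\sum_{a'\in\mathcal P(b),\,a'\le a}\ell(a')\;-\;2\sum_{a'\in\mathcal P(b),\,a'>a}\ell(a')\;+\;f_b(u'),$$

where $f_b(u')\in[0,1]$ is the fraction of the rows $(j,u_j')$ of $L_b$ that are nonzero.

If $b<a$, this is at most $2b+1\le2a-1$. If $b>a$, the first sum is at most $a$ and the second is at least $1$, so it is again at most $2a-1$. If $b=a$, it equals $2a+f_a(u')$. For $u'\ne u$, the distance of the code gives $f_a(u')\le f_a(u)-1/20$. Thus the label $\chi(u)$ wins by at least $1/20$.

Normalize $\tilde x$. Divide each $\tilde c$ by $\sqrt{2k+3}$, and complete it to a unit vector using one new coordinate. The gap in inner products is now at least $c(kt)^{-3/2}$. For unit vectors, the gap in distances is at least half the gap in inner products. □

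### A.8 Proof of Lemma 5

We may take $P$ multilinear. Let $\mathcal D_\lambda$ be the following distribution on a label block. Draw a uniform codeword $u$, set each variable in the rows $(j,u_j)$ to one independently with probability $\lambda$, and set the rest to zero. Put $\lambda_0=80/K$. Under $\mathcal D_{\lambda_0}$, the block fails to display $u$ with probability at most $2^we^{-80w/20}\le e^{-3w}$.

By *default*, a switch is off and a label block is drawn independently from $\mathcal D_{\lambda_0}$. Let $U_a$ be the maximum of $\mathbb E|P|$ over assignments to the blocks before $L_a$ in which $S_1,\dots,S_a$ are on, with all other blocks at their default. Define $V_a$ in the same way, but with $L_a$ also assigned arbitrarily. Then

$$U_0\ge1/4,\qquad V_{t-1}\le\max|P|. \tag{8}$$

*Growth at a label block.* Fix an assignment attaining $U_a$. Let $R(\lambda)=\mathbb E[\chi(u)P]$, where $L_a$ is drawn from $\mathcal D_\lambda$ with codeword $u$, and the later blocks are at their default. This is a polynomial of degree at most $wt$, and $|R|\le V_a$ on $[0,1]$.

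A monomial containing $j$ variables of $L_a$ contributes a multiple of $\lambda^j$ to $R$. Given $u$, its expectation depends on at most $j$ of the first $w$ coordinates of $u$. For $j\le w/10$, those coordinates are independent of $\chi(u)$ by the dual distance, so the contribution vanishes. Hence $R$ has a zero of order greater than $w/10$ at the origin.

By Lemma 7, $|R|\le e^{5w}V_a$ on the circle $|\lambda|=t^{-2}$. The Schwarz lemma then gives, for large $A$,

$$|R(\lambda_0)|\le(80/A)^{w/10}e^{5w}V_a\le e^{-3w}V_a.$$

Whenever $L_a$ displays $u$, the input is valid and $\chi(u)P=|P|$. Given any value of $L_a$, the conditional expectation of $|P|$ is at most $V_a$. Therefore

$$U_a\le R(\lambda_0)+2e^{-3w}V_a\le3e^{-3w}V_a. \tag{9}$$

*Loss at a switch.* This step follows the small-error argument of [5]. Let $a\ge1$ and fix an assignment attaining $V_{a-1}$. Let $\varepsilon$ be the sign of $P$ when $S_a$ is off, viewed as a function of the random label blocks.

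For $0\le j\le K_aw$, now let $R(j)=\mathbb E[\varepsilon P]$, where $S_a$ is instead a uniformly random string with $j$ ones. By symmetrization, $R$ is a polynomial of degree at most $wt$. We have $R(0)=V_{a-1}$, and $|R(j)|\le U_a$ for all integers $j\in[w,K_aw]$. This interval has length at least $K_aw/2\ge wt$. Apply Lemma 8 to it, and then Lemma 7 to extrapolate to $0$. We obtain

$$V_{a-1}\le e^{\mathcal L_a}U_a,\qquad\mathcal L_a=\ln c_1+\frac{2c_2w\,\ell(a)}{Ak}+8w\sqrt{\ell(a)/A}. \tag{10}$$

*Total.* We have $\sum_a\ell(a)=kt/2$ and $\sum_a\sqrt{\ell(a)}\le2t$. For large $A$ and $w_0$, this gives

$$\sum_a\mathcal L_a\le t\ln c_1+c_2wt/A+16wt/\sqrt A\le wt.$$

Combining (8), (9) and (10) yields $\max|P|\ge\frac14(e^{3w}/3)^te^{-wt}\ge2e^{wt}$. □

### A.9 Proof of Lemma 6

(i) Suppose that $\Gamma=\gamma_2(s)<e^{wt}$. Draw $(\alpha,\alpha')$ uniformly. The rows of $H$ are balanced, so the encoded input $z$ is uniform. Let $\bar s(z)=\mathbb E[s\mid z]$. Its Fourier coefficient at $T\subseteq[n]$ is

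$$\mathbb E\Big[s(\alpha,\alpha')\prod_{i\in T}H(\alpha_i,\alpha_i')\Big].$$

For any matrix $M$, an optimal factorization of $s$ shows that $|\mathbb E[sM]|$ is at most $\Gamma\|M\|_{\rm op}$ divided by the square root of the number of entries of $M$. This normalized operator norm is multiplicative under tensor products. It equals $(q-1)^{-1/2}$ for $H$, and $1$ for an all-ones matrix. So the coefficient has absolute value at most $\Gamma(q-1)^{-|T|/2}$.

Let $P$ be the part of $\bar s$ of degree at most $wt$. By the choice of $q$,

$$|P-\bar s|\le\Gamma\sum_{j>wt}\Big(\frac{en}{wt\sqrt{q-1}}\Big)^j\le\Gamma\,4^{-wt}\le\frac12 .$$

Hence $FP\ge1/2$ on valid inputs, while $\max|P|\le\Gamma+1/2<2e^{wt}$. This contradicts Lemma 5.

(ii) On these queries, a hash bit compares a real function of $\alpha$ with a real function of $\alpha'$. Replace all values by their ranks, which have $O(n\ln q)$ binary digits. For two such integers $a,a'$,

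$$\mathbb 1[a>a']=\sum_j\mathbb 1[a\text{ and }a'\text{ agree above digit }j]\;a_j(1-a_j').$$

Each summand is an inner product of two vectors of norm at most one, one depending on $a$ and the other on $a'$. □

### A.10 Proof of Proposition 1

Put $\delta=\mu^{1/3}$, $T=\lceil8\beta'\delta\rceil$ and $f=\max_{c\in\mathcal C}c^Tx$. Let $g_0$ be a hash by $k=\lceil C\delta^{-2}\ln(N/\zeta)\rceil$ random hyperplanes through the origin. For $u\in\{-1,1\}^k$, let $a_c(u)=\cos(\pi\rho_H(u,g_0(c))/k)$, where $\rho_H$ is the Hamming distance.

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ [9]. By Hoeffding's inequality, with probability at least $1-\zeta/2$, the code $u=g_0(x)$ satisfies $|a_c(u)-c^Tx|\le\delta$ for all $c\in\mathcal C$. We work on this event.

Let $E_T$ be the Taylor polynomial of degree $T$ of the exponential. For $|v|\le\beta'\delta$, its relative error is at most $e^{2\beta'\delta}(e/8)^{8\beta'\delta}\le1/4$. Define

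$$G_u(x)=\sum_{c\in\mathcal C}e^{\beta'a_c(u)}E_T\big(\beta'(c^Tx-a_c(u))\big).$$

For $u=g_0(x)$, this lies between $\frac34e^{\beta'f}$ and $\frac54Ne^{\beta'f}$.

Expanding in powers of $c^Tx$ gives $G_u(x)=v_u^T\varphi(x)$. Here $\varphi(x)=\bigoplus_{j\le T}x^{\otimes j}$ has norm $\sqrt{T+1}$, and $v_u$ does not depend on $x$. For $u=g_0(x)$,

$$\|v_u\|\le Ne^{\beta'(f+\delta)}\sum_{j\le T}\frac{(2\beta')^j}{j!}\le Ne^{\beta'f}e^{3\beta'\delta}\delta^{-T}.$$

Let $\Pi$ be an independent matrix with $M$ rows and independent $\mathcal N(0,1/M)$ entries. The product $(\Pi v_u)^T\Pi\varphi(x)$ has mean $G_u(x)$ and variance at most $2(T+1)\|v_u\|^2/M$. Take $M=\lceil N^{C\mu^{-2/3}\ln(1/\mu)}/\zeta\rceil$. By Chebyshev's inequality, the error is at most $e^{\beta'f}/4$ with probability at least $1-\zeta/2$.

Let $\Psi(\mathcal C)$ be the concatenation of the $2^k$ vectors $\Pi v_u$. Let $\Phi(x)$ equal $\Pi\varphi(x)$ in block $g_0(x)$ and zero elsewhere. With probability at least $1-\zeta$, their inner product lies between $\frac12e^{\beta'f}$ and $2Ne^{\beta'f}$, which gives the stated accuracy. The dimension $2^kM$ satisfies the stated bound. □
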